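# On the Possible Limits of the Proximal Point Method for Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a lower semicontinuous quasiconvex function $f$ that is bounded from below, the proximal point method converges to a point of $U=\{x: f(x)\le\inf_j f(x^j)\}$ whenever this set is nonempty. We ask which points can be the limit when only $U$ and the initial point $x^0$ are known, and we denote by $\Lambda$ the closure of the set of these points. We prove that $\Lambda$ does not change if only convex functions and one constant parameter are allowed. If $U$ has empty interior, $\Lambda$ consists of all the points permitted by Fejér monotonicity. If $U$ is a compact body with smooth boundary, and the boundary points visible from $x^0$ are closer to $x^0$ than the injectivity radius, $\Lambda$ is an explicit intersection of geodesic balls. When $x^0$ lies on the normal at a point of positive curvature, at distance $\rho\to0$, this set is asymptotic to an ellipsoid of size $\rho^{3/2}$. We also obtain an exact criterion for cones that contain their dual cone. For the nonnegative orthant it is checked by sorting. For simplicial cones arbitrarily close to the orthant, with the dimension as part of the input, deciding whether a point belongs to $\Lambda$ is NP-hard.

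**Keywords:** Proximal point method, quasiconvex functions, localization of the limit, Fejér monotonicity, geodesics, NP-hardness.

## 1 Introduction

The subject of this paper is the position, inside the solution set, of the point to which the proximal point method converges.

Consider the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is proper, lower semicontinuous and bounded from below. For convex $f$ the proximal point method goes back to Martinet [10] and Rockafellar [13]. Papa Quiroz and Oliveira [12] studied it for quasiconvex $f$ in the following form: given $x^0$ and parameters $\lambda_k>0$, find $x^k$ with
$$0\in\widehat\partial\big(f(\cdot)+(\lambda_k/2)\|\cdot-x^{k-1}\|^2\big)(x^k),\tag{1.2}$$
where $\widehat\partial$ is the regular subdifferential. They proved that $\{x^k\}$ converges to a point $\bar x$ of
$$U=\{x:f(x)\le\inf\nolimits_{j\ge0}f(x^j)\}\tag{1.3}$$
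if this set is nonempty. When the method solves (1.1), $U$ is the optimal set.

In Subsection 3.2 of [12] they also localized the limit, showing that $\|x^0-\bar x\|\le2\rho(x^0,U)$, where $\rho$ denotes the distance to a set. This follows from Fejér monotonicity, which places $\bar x$ in
$$F(x^0,U)=\{z\in U:\|z-u\|\le\|x^0-u\|\ \text{ for all }u\in U\}.\tag{1.4}$$
If $U$ is an affine subspace, (1.4) contains only the projection of $x^0$, as is well known [2, Chapter 5]. In general it is a large set, which leads to our question: *given $U$ and $x^0$, exactly which points can be the limit?*

The closest earlier work concerns continuous descent curves. Longinetti, Manselli and Venturi [8] and Daniilidis et al. [4] bounded their length, and [4] applies the bound to proximal sequences of convex functions. Durand-Cartagena and Lemenant [5] characterized the sufficiently smooth curves that are gradient trajectories of convex functions. In the plane, Longinetti, Manselli and Venturi [9] showed that steepest descent curves outside a convex body are confined to regions bounded by involutes of its boundary. Our use of involutes comes from [9], and we claim no novelty for Section 4 when $n=2$. We know of no exact localization in higher dimensions beyond the cases in which the limit must be the projection.

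Let $\Lambda(x^0,U)$ be the closure of the set of possible limits. We first show that convex functions and a constant parameter already produce the whole of this set. We then obtain the following results.

- If $U$ has empty interior, then $\Lambda(x^0,U)=F(x^0,U)$. In particular, the constant 2 of [12] is optimal for $n\ge2$, even for convex functions.

- If $U$ is a compact body with smooth boundary, the limit satisfies the inequalities (1.4), for $u$ visible from $x^0$, with the geodesic distance of $\partial U$ on the left. These stronger inequalities describe $\Lambda$ exactly when the visible points are closer to $x^0$ than the injectivity radius. Near a point of positive curvature they give the asymptotic shape of $\Lambda$.

- If $U$ is a cone containing its dual, then $z\in U$ belongs to $\Lambda$ exactly when some increasing curve joins $x^0$ to $z$ outside the open ball of radius $\|z\|$. For the orthant this is a two-machine scheduling problem, solved by sorting. For small perturbations of the orthant it is NP-hard. Hence, unless P = NP, no exact localization for all polyhedra can be checked in polynomial time.

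Section 2 collects the known results that we use. Section 3 describes $\Lambda$ by projections and curves, and treats sets with empty interior. Sections 4 and 5 deal with smooth bodies and cones, and Section 6 contains final comments.

## 2 Basic Results

### 2.1 The Proximal Method

Recall that $s\in\widehat\partial f(x)$ if $f(x)$ is finite and $f(y)\ge f(x)+\langle s,y-x\rangle+o(\|y-x\|)$. The hypotheses of [12] are the following.

**Assumption A.** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and has a finite infimum.

**Assumption B.** The sublevel sets of $f$ are closed and convex.

The method stops if $0\in\widehat\partial f(x^{k-1})$. In that case we regard the sequence as constant from then on.

**Theorem 2.1** *Suppose that Assumptions A and B hold and that the set (1.3) is nonempty. Then $\{f(x^k)\}$ is nonincreasing, $\{x^k\}$ converges to a point of $U$, and for $k\ge1$*
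$$\langle x^{k-1}-x^k,y-x^k\rangle\le0\quad\text{whenever } f(y)\le f(x^k).\tag{2.1}$$

**Proof.** See [12], Theorem 2.4, Remark 3.3, Proposition 3.1 and Theorem 3.3. ■

**Definition 2.1** *Let $U$ be a nonempty closed convex set and $x^0\notin U$. Consider all functions satisfying Assumptions A and B, all positive parameters, and all sequences (1.2) starting at $x^0$ for which the set (1.3) equals $U$. The closure of the set of their limits is denoted by $\Lambda(x^0,U)$, or simply $\Lambda$.*

### 2.2 Projections and Proximal Maps

The projection onto a closed convex set $K$ is denoted by $\pi_K$. For a finite convex function $f$ and a fixed $\lambda>0$, let $P_f(x)$ be the minimizer of $f+(\lambda/2)\|\cdot-x\|^2$. Both maps are nonexpansive. The fixed points of $P_f$ are the minimizers of $f$, and its iterates converge to one of them if any exists [2].

If $g$ is convex and $L$-Lipschitz, then $P_{f+g}(x)=P_f(x-s/\lambda)$ for a subgradient $s$ of $g$. Therefore
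$$\|P_{f+g}(x)-P_f(x)\|\le L/\lambda.\tag{2.2}$$

### 2.3 Self-Contracted Curves

A curve $\sigma:[0,T]\to\mathbb R^n$ is *self-contracted* if, for each $s$, the function $t\mapsto\|\sigma(t)-\sigma(s)\|$ is nonincreasing on $[0,s]$.

**Theorem 2.2** *There is a constant $C_n$ such that the length of every self-contracted curve in $\mathbb R^n$ is at most $C_n$ times the diameter of its image.*

**Proof.** See [4]. ■

## 3 The Set of Possible Limits

### 3.1 Nested Projections

A *chain* is a finite family of closed convex sets $K_1\supset\dots\supset K_N=U$. Its *vertices* are $y^0=x^0$ and $y^j=\pi_{K_j}(y^{j-1})$, and its *endpoint* is $y^N$.

**Theorem 3.1** *Fix $\lambda>0$. The following sets coincide:*

**a.** *$\Lambda(x^0,U)$;*

**b.** *the closure of the set of endpoints of chains;*

**c.** *the closure of the set of limits of (1.2) with $\lambda_k\equiv\lambda$, for convex Lipschitz functions whose set of minimizers is $U$.*

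**Proof.** Clearly **c** is contained in **a**.

Let $x^k\to\bar x$ be as in Definition 2.1, and let $K_k=\{f\le f(x^k)\}$. These sets decrease and contain $U$, and (2.1) says that $x^k=\pi_{K_k}(x^{k-1})$. So $\pi_U(x^k)$ is the endpoint of the chain $K_1,\dots,K_k,U$. It tends to $\bar x$, and hence **a** is contained in **b**.

Finally, take a chain and $0<\tau<1/2$, and define
$$f=\lambda\sum_{j=1}^N\tau^j\rho(\cdot,K_j).$$
This function is convex and Lipschitz, and its set of minimizers is $U$. Let $f_j$ be the sum of its first $j$ terms.

On the segment $[y^{j-1},y^j]$, the proximal map of the $j$-th term moves each point a distance $\tau^j$ towards $y^j$, stopping at $y^j$. The earlier terms are nonnegative and vanish on this segment, so $P_{f_j}$ acts in the same way. Thus $n_j=\lceil\tau^{-j}\|y^j-y^{j-1}\|\rceil$ applications of $P_{f_j}$ take $y^{j-1}$ to $y^j$.

By (2.2), $\|P_f(x)-P_{f_j}(x)\|\le2\tau^{j+1}$ for all $x$. Since $P_f$ is nonexpansive, the iterate of index $n_1+\dots+n_N$ lies within $2\sum_jn_j\tau^{j+1}=O(\tau)$ of $y^N$. The same holds for the limit, because $P_f$ fixes $y^N$. Letting $\tau\to0$ shows that **b** is contained in **c**. ■

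### 3.2 Admissible Curves

**Definition 3.1** *A Lipschitz curve $\sigma:[0,T]\to\mathbb R^n$ is admissible if, for almost every $t$,*
$$\langle\sigma'(t),y-\sigma(t)\rangle\ge0\quad\text{for all }y\in U\cup\sigma([t,T]).\tag{3.1}$$

Equivalently, $\sigma$ is self-contracted and its distance to each point of $U$ is nonincreasing. The next result combines Theorem 2.2 with the catching-up estimate of Moreau [11].

**Theorem 3.2** *A point $z\in U$ belongs to $\Lambda$ if and only if some admissible curve goes from $x^0$ to $z$.*

**Proof.** The polygon through the vertices of a chain is admissible. Indeed, $\langle y^j-y^{j-1},y-y^j\rangle\ge0$ for $y\in K_j$, and $K_j$ contains $U$ and all the later segments. These polygons lie in the ball with center $\pi_U(x^0)$ and radius $\rho(x^0,U)$, so their lengths are uniformly bounded by Theorem 2.2. We parametrize them with constant speed on $[0,1]$. Monotonicity of distances is preserved by uniform limits, so necessity follows from Theorem 3.1 and the Arzelà–Ascoli theorem.

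Conversely, let $\sigma$ be admissible from $x^0$ to $z$. We may assume that it is 1-Lipschitz. Let $C_t$ be the closed convex hull of $U\cup\sigma([t,T])$, and put $h=T/N$ and $t_j=jh$. Consider the chain $K_j=C_{t_j}$.

Every point of $C_{t_{j-1}}$ is within $h$ of $C_{t_j}$, so $\|y^j-y^{j-1}\|\le h$. Let $y(t)$ be the piecewise affine curve with $y(t_j)=y^j$. For almost every $t\in(t_{j-1},t_j)$,
$$\langle y'(t),\sigma(t_j)-y^j\rangle\ge0,\qquad\langle\sigma'(t),y^j-\sigma(t)\rangle\ge0,$$
because $\sigma(t_j)\in K_j$ and $y^j\in C_t$. Both curves are 1-Lipschitz, and therefore
$$\tfrac12\tfrac{d}{dt}\|y-\sigma\|^2=-\langle y',\sigma-y\rangle-\langle\sigma',y-\sigma\rangle\le2h+h.$$
Hence $\|y^N-z\|^2\le6hT$,which tends to zero as $N\to\infty$. ■

**Remark 3.1** Let $m=\pi_U(x^0)$ and $x\in[m,x^0]$. An admissible curve starting at $x$ stays in the ball with center $m$ and radius $\|x-m\|$. It therefore remains admissible when the segment from $x^0$ to $x$ is placed before it.

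### 3.3 Sets with Empty Interior

**Theorem 3.3** *If $U$ has empty interior, then $\Lambda(x^0,U)=F(x^0,U)$.*

**Proof.** The inclusion $\Lambda\subset F$ follows from Theorem 3.2. Let $z\in F$. Choose a hyperplane $\Pi\supset U$ and a unit normal $e$ such that $x^0=p+he$, with $p\in\Pi$ and $h\ge0$. If $p=z$, then $z=\pi_U(x^0)\in\Lambda$.

Otherwise the line through $p$ and $z$ contains a point $c$ with $\|x^0-c\|=\|z-c\|=:r>0$. Putting $a=(z-c)/r$, we can write
$$x^0=c+r(a\cos T+e\sin T),\qquad0<T\le\pi.$$
For every $u\in U$,
$$0\le\|x^0-u\|^2-\|z-u\|^2=2r(1-\cos T)\langle a,u-c\rangle,$$
so $\langle a,u-c\rangle\ge0$.

The arc $\sigma(t)=c+r\big(a\cos(T-t)+e\sin(T-t)\big)$ goes from $x^0$ to $z$, and $\sigma'(t)\perp\sigma(t)-c$. Hence, for $u\in U$ and $s\ge t$,
$$\langle\sigma'(t),u-\sigma(t)\rangle=r\sin(T-t)\langle a,u-c\rangle\ge0,$$
$$\langle\sigma'(t),\sigma(s)-\sigma(t)\rangle=r^2\sin(s-t)\ge0.$$
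The arc is admissible, and Theorem 3.2 applies. ■

This rotation through a spare dimension is a familiar device in the study of contractions of point configurations; see Alexander [1].

**Remark 3.2** For $n\ge2$, $x^0=-e_1$ and $U=[0,e_1]$, Theorem 3.3 gives $\Lambda=U$. Since $\|x^0-e_1\|=2\rho(x^0,U)$, the constant in [12, Proposition 3.4] cannot be reduced. By Theorem 3.1 this is so even for convex functions.

## 4 Bodies with Smooth Boundary

When $U$ has interior points the iterates must travel around it, and Fejér monotonicity no longer gives the answer. Throughout this section we assume the following.

**Assumption C.** We have $n\ge2$, and $U$ is compact and convex, with nonempty interior and $C^\infty$ boundary $M$.

### 4.1 The Exterior Distance

Let $\Omega=\mathbb R^n\setminus\operatorname{int}U$, and let $d_U(x,y)$ be the length of a shortest path from $x$ to $y$ in $\Omega$. On $M$ this is the geodesic distance, because $\pi_U$ maps $\Omega$ to $M$ without increasing lengths. Replacing the part of a segment inside $U$ by a geodesic shows that, for some constant $C$,
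$$d_U(x,y)\le C\|x-y\|\qquad(x,y\in\Omega).\tag{4.1}$$

Let $\nu(u)$ be the outer unit normal. A point $u\in M$ is *visible* from $x\in\Omega$ if $\langle x-u,\nu(u)\rangle\ge0$. This is equivalent to $[x,u]\subset\Omega$, and it implies $d_U(x,u)=\|x-u\|$.

A point $u\ne z$ of $M$ is a *cut point* of $z\in M$ if no minimizing geodesic from $z$ to $u$ remains minimizing beyond $u$. The *injectivity radius* $\operatorname{inj}(M)>0$ is the least distance between a point and one of its cut points.

The idea of the next lemma is classical; see Busemann and Feller [3] and Sharafutdinov [14].

**Lemma 4.1** *If $K\supset U$ is closed and convex, then $\pi_K(\Omega)\subset\Omega$, and $d_U(\pi_K(x),v)\le d_U(x,v)$ for $x\in\Omega$ and $v\in M$.*

**Proof.** The point $\pi_K(x)$ is either $x$ or a boundary point of $K$, so it lies in $\Omega$. Moreover, $\pi_K$ fixes $v$ and does not increase lengths. ■

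### 4.2 Exact Localization

**Theorem 4.1** *Under Assumption C, every $z\in\Lambda$ lies in $M$ and satisfies*
$$d_U(z,u)\le\|x^0-u\|\quad\text{for all }u\in M\text{ visible from }x^0.\tag{4.2}$$
*Conversely, if $z\in M$ satisfies (4.2) and no cut point of $z$ is visible from $x^0$, then $z\in\Lambda$.*

*In particular, if $\|x^0-u\|<\operatorname{inj}(M)$ for all visible $u$, then $\Lambda$ is exactly the set of points of $M$ satisfying (4.2).*

**Proof.** By Lemma 4.1, the endpoint of every chain lies in $M$ and satisfies (4.2). Both properties pass to the closure. The last statement follows from the first two, since under its hypothesis (4.2) excludes visible cut points.

It remains to prove the converse. Let $m=\pi_U(x^0)$; we may assume $z\ne m$.

*Step 1: finding an equality in (4.2).* For $x\in\Omega$ define
$$\Phi(x)=\max_{v\in M}\big[d_U(z,v)-d_U(x,v)\big].$$
If $x\notin U$, a shortest path from $x$ to $v$ is straight until it first meets $M$, at a visible point $u$. Then $d_U(x,v)=\|x-u\|+d_U(u,v)$. By the triangle inequality, the maximum is therefore attained at a point visible from $x$.

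Thus (4.2) gives $\Phi(x^0)\le0$, whereas $\Phi(m)\ge d_U(z,m)>0$. By continuity there is $x\in(m,x^0]$ with $\Phi(x)=0$. Choose $u$ visible from $x$ with
$$d_U(z,u)=\|x-u\|=:T>0.$$
The affine function $\langle\cdot-u,\nu(u)\rangle$ is nonpositive at $m$ and nonnegative at $x$. Hence $u$ is also visible from $x^0$, and it is not a cut point of $z$. So there is a minimizing geodesic $\gamma:[-\epsilon_0,T]\to M$, of unit speed, with $\epsilon_0>0$, $\gamma(0)=u$ and $\gamma(T)=z$.

*Step 2: the geodesic starts in the direction of $x$.* Let $a=(x-u)/T$ and $b=\gamma'(0)$. For small $\epsilon>0$, the polygon with vertices $x$, $u+\epsilon a$, $u-\epsilon b$ lies in the half-space $\langle\cdot-u,\nu(u)\rangle\ge0$, which is contained in $\Omega$. Its last vertex is $\gamma(-\epsilon)+o(\epsilon)$. Using $\Phi(x)=0$ and (4.1), we get
$$T+\epsilon=d_U(z,\gamma(-\epsilon))\le d_U(x,\gamma(-\epsilon))\le T-\epsilon+\epsilon\|a+b\|+o(\epsilon).$$
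Thus $\|a+b\|\ge2$, that is, $a=b$.

*Step 3: the involute.* Define
$$\sigma(t)=\gamma(t)+(T-t)\gamma'(t),\qquad0\le t\le T.\tag{4.3}$$
By Step 2 this curve goes from $x$ to $z$. Write $\nu_t=\nu(\gamma(t))$ and
$$H_t=\{y:\langle y-\gamma(t),\nu_t\rangle\le0\}\supset U.$$
Since $\gamma$ is a geodesic of a convex hypersurface, $\gamma''(t)$ is a nonpositive multiple of $\nu_t$. Therefore
$$\sigma(t)\in\partial H_t,\qquad\sigma'(t)=-c(t)\nu_t\quad\text{with }c(t)\ge0.\tag{4.4}$$
For $\epsilon>0$, the point $\sigma(t)+\epsilon c(t)\nu_t$ equals $\sigma(t-\epsilon)+o(\epsilon)$, and its projection onto $H_t$ is $\sigma(t)$. Lemma 4.1 and (4.1) give
$$d_U(\sigma(t),v)\le d_U(\sigma(t-\epsilon),v)+o(\epsilon)\qquad(v\in M).$$
Hence the Lipschitz function $t\mapsto d_U(\sigma(t),v)$ is nonincreasing.

*Step 4: admissibility.* By (4.4), it suffices to prove that $\sigma(s)\in H_t$ whenever $t<s$. Suppose that $\sigma(s)\notin H_t$. Then $\gamma(t)$ is visible from $\sigma(s)$. As $\gamma$ is minimizing, Step 3 gives
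$$T-t=d_U(z,\gamma(t))\le d_U(\sigma(s),\gamma(t))=\|\sigma(s)-\gamma(t)\|.$$
On the other hand, $\gamma|_{[t,s]}$ followed by the segment $[\gamma(s),\sigma(s)]$ joins these two points and has length $T-t$. This path must be straight. Its initial direction is $\gamma'(t)$, so $\sigma(s)\in\partial H_t$, a contradiction.

The involute is thus admissible, and Remark 3.1 and Theorem 3.2 give $z\in\Lambda$. ■

For a ball, $\Lambda$ can be computed from every initial point.

**Proposition 4.1** *Let $U$ be the unit ball, $n\ge2$, and let $\beta(r)=\sqrt{r^2-1}-\arctan\sqrt{r^2-1}$. Then $\Lambda$ is the spherical cap with center $x^0/\|x^0\|$ and angular radius $\min\{\pi,\beta(\|x^0\|)\}$.*

**Proof.** Along an admissible curve, (3.1) gives $-\langle\sigma',\sigma\rangle\ge\|\sigma'\|$. So $r=\|\sigma\|$ is nonincreasing, and the speed of $\sigma/r$ is at most $|r'|\sqrt{r^2-1}/r=|r'|\beta'(r)$. Hence $\Lambda$ is contained in the cap.

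To reach a point of the cap at angle $\alpha\le\pi$ from its center, move radially to the point $x$ with $\beta(\|x\|)=\alpha$. Then follow the involute (4.3) of a great circle through the center and the desired point, with $T=\sqrt{\|x\|^2-1}$. It ends at angle $T-\arctan T=\alpha$, and in particular $T<3\pi/2$.

With $\theta=s-t$, the condition $\sigma(s)\in H_t$ reads $\cos\theta-(T-s)\sin\theta\le1$. This is clear for $\theta\le\pi$. For $\theta=\pi+\phi$ with $\phi>0$, the left side is at most $(\pi/2-\phi)\phi<1$. So the curve is admissible. ■

**Remark 4.1** If $\|x^0\|=\pi+1$, the point $-x^0/\|x^0\|$ satisfies (4.2). It does not belong to $\Lambda$, because $\beta(\pi+1)<2.7$. Thus the condition on cut points cannot be removed from Theorem 4.1.

### 4.3 Initial Points Near the Boundary

**Corollary 4.1** *Under Assumption C, suppose that the second fundamental form $S$ of $M$ at $m$ is positive definite. Let $x^0=m+\rho\,\nu(m)$. As $\rho\to0$,*
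$$\rho^{-3/2}\big(\Lambda(x^0,U)-m\big)\ \longrightarrow\ \Big\{w\perp\nu(m):\langle S^{-1}w,w\rangle\le\tfrac89\Big\}$$
*in the Hausdorff distance.*

**Proof.** Near $m$, write the points of $M$ as $u(y)=m+y-g(y)\nu(m)$ with $y\perp\nu(m)$. Here $g(y)=q(y)+O(\|y\|^3)$ and $q(y)=\frac12\langle Sy,y\rangle$.

Since no segment in $M$ contains $m$, the visible set shrinks to $m$. So (4.2) describes $\Lambda$ for small $\rho$. The point $u(y)$ is visible exactly when $\langle\nabla g(y),y\rangle-g(y)\le\rho$. Hence the visible points correspond to $y=\sqrt\rho\,\eta$, with $\eta$ in a set that tends to $\{q\le1\}$.

A point $z\in\Lambda$ is within $\rho$ of $m$, so $z=u(v)$ for some $v$. For visible $u(y)$, the inequality $\|y-v\|\le\|x^0-u(y)\|$ gives $-2\langle v,y\rangle\le O(\rho^2)$. Therefore $v=\rho^{3/2}w$ with $w$ bounded.

For bounded $\eta$ and $w$, writing $u=u(y)$, $z=u(v)$ and $\theta=q(\eta)$, we have
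$$\|x^0-u\|^2=\|y\|^2+\rho^2(1+\theta)^2+O(\rho^{5/2}),$$
$$\|z-u\|^2=\|y\|^2+\rho^2\big(\theta^2-2\langle w,\eta\rangle\big)+O(\rho^{5/2}).$$
A geodesic of length $\ell$ and initial curvature $k$ has squared chord $\ell^2-k^2\ell^4/12+O(\ell^5)$. For the geodesic from $z$ to $u$ we have $k\ell^2=2\rho\theta+O(\rho^{3/2})$, and so
$$d_U(z,u)^2=\|z-u\|^2+\rho^2\theta^2/3+O(\rho^{5/2}).$$
Thus (4.2) becomes
$$-2\langle w,\eta\rangle\le1+2\theta-\theta^2/3+O(\sqrt\rho).$$

On $\{q=\theta\}$ the maximum of the left side is $2\sqrt{2\theta\langle S^{-1}w,w\rangle}$. The function $\theta^{-1/2}(1+2\theta-\theta^2/3)$ has derivative $-\frac12\theta^{-3/2}(1-\theta)^2$, so its minimum on $(0,1]$ is $8/3$. The limiting inequalities therefore hold exactly when $\langle S^{-1}w,w\rangle\le8/9$, and all of them are strict in the relative interior of this ellipsoid. The errors are uniform and $g(v)=O(\rho^3)$, which proves the convergence. ■

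## 5 Cones and the Nonnegative Orthant

For a closed convex cone $U$, let $U^*=\{v:\langle v,u\rangle\ge0\text{ for all }u\in U\}$.

**Assumption D.** The set $U$ is a closed convex cone and $U^*\subset U$.

A continuous curve $\sigma$ is called *increasing* if $\sigma(s)-\sigma(t)\in U^*$ whenever $s\ge t$.

### 5.1 An Exact Criterion

**Theorem 5.1** *Under Assumption D, a point $z\in U$ belongs to $\Lambda$ if and only if there is an increasing curve $\sigma$ from $x^0$ to $z$ with $\|\sigma(t)\|\ge\|z\|$ for all $t$.*

**Proof.** As $U$ is a cone, the inequalities (3.1) with $y\in U$ are equivalent to
$$\sigma'(t)\in U^*,\qquad\langle\sigma'(t),\sigma(t)\rangle\le0.\tag{5.1}$$
They imply the remaining inequalities of (3.1), because any two vectors of $U^*$ have a nonnegative inner product. So the admissible curves are exactly the increasing Lipschitz curves with nonincreasing norm. Necessity now follows from Theorem 3.2.

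For sufficiency, note that $U^*$ is closed and contains no line. Hence there is $w$ with $\langle w,v\rangle\ge\|v\|$ on $U^*$, and every increasing curve from $x^0$ to $z$ has length at most $\langle w,z-x^0\rangle$. By the Arzelà–Ascoli theorem, there is a shortest curve $\sigma$ among those in the statement. We parametrize it by arc length.

Where $\|\sigma\|>\|z\|$, any short subarc can be replaced by its chord. So $\sigma$ is straight on each maximal interval on which this strict inequality holds. At the right end of such an interval, $\|\sigma\|=\|z\|$. The norm is convex along the segment and has its minimum at that end, so it is nonincreasing there. In particular, the interval must begin at $t=0$.

Thus $\|\sigma\|$ is nonincreasing throughout, and $\sigma$ is admissible. ■

### 5.2 The Nonnegative Orthant

**Corollary 5.1** *Let $U=\mathbb R^n_+$ and $I=\{i:x^0_i<0\}$. A point $z\ge0$ belongs to $\Lambda$ if and only if $z\ge x^0$, $\|z\|\le\|x^0\|$, and $I$ has an ordering $i_1,\dots,i_p$ such that*
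$$\sum_{l\ge k}z_{i_l}^2\le\sum_{l>k}(x^0_{i_l})^2,\qquad k=1,\dots,p.\tag{5.2}$$

**Proof.** Take a curve as in Theorem 5.1. The first two conditions are immediate. Order $I$ by the first time at which each coordinate vanishes. At the time corresponding to $i_k$ we have $\sigma_{i_k}=0$. We also have $\sigma_j^2\le(x_j^0)^2$ for $j=i_l$ with $l>k$, and $\sigma_j^2\le z_j^2$ for all the other $j$. The inequality $\|\sigma\|\ge\|z\|$ then gives (5.2).

Conversely, raise the coordinates outside $I$ to their final values, which does not decrease the norm. Then raise $i_1,\dots,i_p$, one at a time. While $i_k$ moves, the norm is least when that coordinate is zero, and by (5.2) it is then at least $\|z\|$. ■

**Remark 5.1** Put $a_i=(x_i^0)^2$ and $b_i=z_i^2$. Condition (5.2) says that
$$\max_k\Big(\sum_{l\le k}a_{i_l}+\sum_{l\ge k}b_{i_l}\Big)\le\sum_{i\in I}a_i.$$
The left side is the completion time of a two-machine flow shop. Johnson [7] proved that it is minimized by taking first the indices with $a_i\le b_i$, in increasing order of $a_i$, and then the others, in decreasing order of $b_i$. So only this ordering has to be checked.

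### 5.3 Cones Close to the Orthant

**Theorem 5.2** *The following problem is NP-hard. Given $n$, an invertible rational $n\times n$ matrix $D$ with nonnegative entries, and rational points $x^0$ and $z$, decide whether $z\in\Lambda(x^0,U)$ for $U=\{x:Dx\ge0\}$.*

*For each fixed rational $\eta\in(0,1]$, it remains NP-hard when $\|D-I\|\le\eta$ and the negative instances are required to satisfy $\rho(z,\Lambda)\ge1/\operatorname{poly}(n)$.*

**Proof.** We reduce from the maximum cut problem, which is NP-complete [6]. We are given a graph with $p$ vertices and edge set $E$, and an integer $1\le c\le|E|$. The question is whether some cut contains at least $c$ edges.

*Construction.* Add $p+1$ isolated vertices, so that there are $N=2p+1$ vertices. Let $A$ be the adjacency matrix and $\mathbf 1$ the vector of ones. Put
$$\kappa=4|E|,\qquad\mu=4c-2|E|,\qquad\varepsilon=\eta\,\kappa^{-2}N^{-3},$$
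$$C=\kappa\mathbf 1\mathbf 1^T-A,\qquad B=I+\varepsilon C.$$
The entries of $C$ lie in $[0,\kappa]$, so $\|B-I\|\le\varepsilon\kappa N\le\eta/2$. In particular $\|B\|\le2$ and $\|B^{-1}\|\le2$. With $Q(s)=s^TCs$ we have
$$\|Bs\|^2=\|s\|^2+2\varepsilon Q(s)+\varepsilon^2\|Cs\|^2.\tag{5.3}$$
If $s\in\{-1,1\}^N$ defines a cut with $j$ edges, then $-s^TAs=4j-2|E|$.

Let $n=N+1$ and
$$D=\operatorname{diag}(B,1),\qquad z=(B\mathbf 1,0),\qquad x^0=(-B\mathbf 1,-h),$$
where $h>0$ is a rational number with
$$0\le h^2-\big(\|z\|^2-2p-2\varepsilon\mu\big)\le\varepsilon.\tag{5.4}$$
The term in parentheses is at least $1/2$, since $\|z\|^2\ge N$. Such an $h$ can be found in polynomial time.

We have $z\in U$, $x^0\notin U$, and $U^*=D\mathbb R^n_+\subset\mathbb R^n_+\subset U$. So Theorem 5.1 applies. The increasing curves are the curves $(Bs(t),\xi(t))$ in which $\xi$ and all the coordinates of $s$ are nondecreasing.

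*First case: some cut has at least $c$ edges.* Distribute the isolated vertices so that each side of this cut has $p$ vertices and one isolated vertex is left over. Keeping $\xi=-h$, raise the coordinates of $s$ from $-1$ to $1$, one at a time: first one side, then the spare vertex, then the other side. At all times $\|s\|^2\ge2p$.

While the spare vertex moves, $Q(s)\ge-s^TAs\ge\mu$. At all other times $|\sum_is_i|\ge1$, so $Q(s)\ge\kappa-2|E|\ge\mu$. By (5.3) and (5.4), $\|Bs\|^2+h^2\ge\|z\|^2$ throughout.

Finally, raise $\xi$ to $0$. The norm stays at least $\|z\|$, and hence $z\in\Lambda$.

*Second case: every cut has at most $c-1$ edges.* Put $\delta=\varepsilon/(4N)$, and suppose that some $z'\in\Lambda$ satisfies $\|z'-z\|\le\delta$. Let $(Bs(t),\xi(t))$ be the curve to $z'$ given by Theorem 5.1. Then $|\xi(t)|\le h$, and $s(t)$ starts at $-\mathbf 1$ and ends within $2\delta$ of $\mathbf 1$.

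Each coordinate of $s$ vanishes at some time. Choose one such time for each coordinate, and let $t^*$ be their median. At $t^*$ one coordinate is zero, $p$ others are nonnegative, and the remaining $p$ are nonpositive. Let $\hat s$ have the corresponding entries $0$, $1$ and $-1$.

We have $\sum_i\hat s_i=0$. Since $A$ has zero diagonal, $-\hat s^TA\hat s$ is the average of the two values obtained by replacing the zero entry with $\pm1$. Hence $Q(\hat s)\le\mu-4$.

Let $\tilde s=\min\{s(t^*),\mathbf 1\}$ coordinatewise, and let $\Delta=\|\tilde s-\hat s\|_1$. As $\tilde s\in[-1,1]^N$,
$$\|\tilde s\|^2\le\|\tilde s\|_1=2p-\Delta,\qquad Q(\tilde s)\le Q(\hat s)+2\kappa N\Delta,\qquad\|C\tilde s\|^2\le\kappa^2N^3.$$
Using $4\varepsilon\kappa N\le1$ and $\varepsilon\kappa^2N^3\le1$ in (5.3), and then (5.4), we obtain
$$\|B\tilde s\|^2+h^2\le2p+2\varepsilon\mu-7\varepsilon+h^2\le\|z\|^2-6\varepsilon.$$

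Now $\|s(t^*)-\tilde s\|\le2\delta$ and $\|z\|\le2\sqrt N$. So the norm of the curve at $t^*$ is at most
$$\|z\|-\frac{3\varepsilon}{\|z\|}+4\delta<\|z\|-\delta\le\|z'\|.$$
This contradicts the choice of the curve. Therefore $\rho(z,\Lambda)\ge\delta$, and $1/\delta$ is bounded by a polynomial in $n$. ■

## 6 Conclusion and Discussion

Up to closure, Fejér monotonicity gives all the information on the limit that can be drawn from $x^0$ and $U$ when $U$ has empty interior. Interior points create further restrictions. These are geodesic inequalities for a smooth body seen from nearby, and ordering conditions for the orthant. For cones close to the orthant they encode the maximum cut problem. By Theorem 3.1, all these conclusions also hold for the classical method with convex functions and a constant parameter.

Three questions remain open. We have no explicit description of $\Lambda$ for a general smooth body when cut points are visible. We have not decided which points of $\Lambda$ are attained, rather than approximated. Finally, the corresponding sets for the interior methods with proximal distances of [12, Section 4] are still to be determined.

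## References

[1] R. Alexander, Lipschitzian Mappings and Total Mean Curvature of Polyhedral Surfaces I, Trans. Amer. Math. Soc., 288, 661-678, 1985.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd Edition, Springer, 2017.

[3] H. Busemann and W. Feller, Krümmungseigenschaften konvexer Flächen, Acta Math., 66, 1-47, 1936.

[4] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications, J. Geom. Anal., 25, 1211-1239, 2015.

[5] E. Durand-Cartagena and A. Lemenant, Self-Contracted Curves Are Gradient Flows of Convex Functions, Proc. Amer. Math. Soc., 147, 2517-2531, 2019.

[6] M.R. Garey, D.S. Johnson and L. Stockmeyer, Some Simplified NP-Complete Graph Problems, Theoret. Comput. Sci., 1, 237-267, 1976.

[7] S.M. Johnson, Optimal Two- and Three-Stage Production Schedules with Setup Times Included, Naval Res. Logist. Quart., 1, 61-68, 1954.

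[8] M. Longinetti, P. Manselli and A. Venturi, On Steepest Descent Curves for Quasi Convex Families in $\mathbb R^n$, Math. Nachr., 288, 420-442, 2015.

[9] M. Longinetti, P. Manselli and A. Venturi, Bounding Regions to Plane Steepest Descent Curves of Quasiconvex Families, Journal of Applied Mathematics, 2016.

[10] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, Rev. Française Informat. Recherche Opérationnelle, 4, 154-158, 1970.

[11] J.J. Moreau, Evolution Problem Associated with a Moving Convex Set in a Hilbert Space, J. Differential Equations, 26, 347-374, 1977.

[12] E.A. Papa Quiroz and P.R. Oliveira, An Extension of the Proximal Point Method for Quasiconvex Minimization, preprint, December 2008.

[13] R.T. Rockafellar, Monotone Operators and the Proximal Point Algorithm, SIAM J. Control Optim., 14, 877-898, 1976.

[14] V.A. Sharafutdinov, The Pogorelov–Klingenberg Theorem for Manifolds Homeomorphic to $\mathbb R^n$, Siberian Math. J., 18, 649-657, 1977.
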